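\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\sH}{\mathtt{H}}
\newcommand{\sL}{\mathtt{L}}
\newcommand{\jet}[1]{[\![#1]\!]}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Prequential Hyv\"arinen Model Selection\\ for Nested and Singular Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prequential Hyv\"arinen score (H-score) compares Bayesian models through their one-step predictions. Unlike the Bayes factor, it does not depend on the arbitrary constant in an improper prior. Shao, Jacob, Ding, and Tarokh conjectured that it selects the smaller of two nested models when both are correct. This paper proves the conjecture for regular models, almost surely and with the exact rate. It then treats singular analytic models, such as Gaussian mixtures and neural networks. For these, the H-score is shown to be consistent at almost every true parameter of the smaller model. The exceptional set cannot be removed: in an explicit example, the Bayes factor selects the smaller model while the H-score almost surely selects the larger one. The analysis rests on an almost sure logarithmic law for the Hyv\"arinen regret of Bayesian prediction.
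\end{abstract}

\begin{IEEEkeywords}
Model selection, Prequential prediction, Hyv\"arinen score, Fisher divergence, Singular learning theory
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{hoosing} the size of a model is a basic problem in learning. Typical instances are the number of regressors, of mixture components, and of hidden units. In the prequential approach \cite{dawid84,rissanen86}, each model predicts every observation from the preceding ones, and the model with the least accumulated loss is selected. When several nested models contain the true distribution, a consistent procedure should eventually select the smallest.

For the logarithmic loss, this procedure is the Bayes factor, and its behavior is well understood. In \cite{schwarz78,clarke90}, it is shown that a regular model with $k$ parameters pays a regret of about $(k/2)\log N$ after $N$ observations. In \cite{watanabe09}, this is extended to singular models, whose Fisher information degenerates. There, $k/2$ is replaced by the real log canonical threshold $\lambda$. A selection criterion built on this result is given in \cite{drton17}. For the squared loss in regression, logarithmic laws for accumulated prediction errors are obtained in \cite{wei92}.

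The Bayes factor is undefined under improper priors, because each prior carries an arbitrary constant. In \cite{dawid15}, Dawid and Musio remove this constant by using the Hyv\"arinen score \cite{hyvarinen05} as the loss, and they prove consistency for Gaussian linear models. In \cite{shao19}, Shao, Jacob, Ding, and Tarokh prove that the resulting H-score is consistent for general models at different Fisher divergences from the truth. Their theorem is silent when two nested models are both correct. They conjecture that the smaller model is then selected, and they give a heuristic argument \cite[Sec.~2.2 and Supplement~S7.4]{shao19}. In \cite{jewson22}, Jewson and Rossell record this case as a conjecture, and they prove nested consistency for a different, non-prequential criterion. We know of no proof of the conjecture, and of no analysis of the H-score in singular models.

The difficulty is that accumulated Hyv\"arinen scores do not telescope into a single integral, so Laplace's method and its singular version do not apply to their sum. We instead follow the drift of the score, which is a Fisher divergence, and average it over logarithmic time. We borrow three tools: Watanabe's standard form of the likelihood \cite{watanabe09}, the covariance argument behind the almost sure central limit theorem \cite{lacey90}, and the use of martingales under a Bayesian mixture to obtain statements for almost every parameter \cite{dawid84,skouras98}. Our contributions are the following.
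\begin{enumerate}
\item We prove that the Hyv\"arinen regret of a correct model, regular or singular, is $\kappa\log N+o(\log N)$ almost surely, and we identify $\kappa$ (Theorem~\ref{thm:regret}).
\item We prove the conjecture for regular nested models, with improper priors allowed (Theorem~\ref{thm:regular}). We also show that the fluctuations are in general of order $\sqrt{\log N}$, whereas those of the log Bayes factor are bounded (Proposition~\ref{prop:clt}).
\item We prove consistency for properly nested analytic models at almost every true parameter, without identifiability (Theorem~\ref{thm:singular} and Corollary~\ref{cor:order}).
\item We show that consistency can fail at an exceptional parameter where the Bayes factor is consistent (Proposition~\ref{prop:counter}).
\end{enumerate}

Section~\ref{sec:background} states the problem, and Section~\ref{sec:models} defines the model classes and the coefficient $\kappa$. Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:examples} gives closed-form examples and the counterexample, and Section~\ref{sec:conclusion} lists what remains open.

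\section{Prequential Model Selection}
\label{sec:background}
\subsection{Problem Formulation}
\noindent Let $X_n=(W_n,Y_n)$, $n\ge1$, be independent and identically distributed. Here $Y_n\in\R^d$, and $W_n$ is a covariate, which may be absent. A \emph{density} is a conditional density of $Y$ given $W$ that is positive and $C^2$ in $y$. Integrals over $x=(w,y)$ are taken against the law of $W$ times Lebesgue measure, and $\nabla$ and $\Delta$ act on $y$. The true density is $p_*$, with law $P_*$ and expectation $\E_*$. We write $\|\cdot\|$ for the norm of $L^2(P_*)$. Constants $C$, and those in $O(\cdot)$ for pointwise bounds, may depend on the models and on $p_*$, but not on $n$, $x$, or the data.

A model $M$ is a family of densities $\{p_\theta\}_{\theta\in\Theta}$ with a possibly improper prior $\pi$. Its predictive density is
\[
q_n(x)=\frac{\int p_\theta(x)\prod_{i\le n}p_\theta(X_i)\,\pi(d\theta)}{\int\prod_{i\le n}p_\theta(X_i)\,\pi(d\theta)} .
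\]
We assume that, from some fixed $n_0\ge2$ on, $q_n$ is almost surely well defined and can be differentiated twice under the integral sign. The Hyv\"arinen score and the logarithmic score are
\[
S_\sH(x,q)=|\nabla\log q(x)|^2+2\Delta\log q(x),\qquad S_\sL(x,q)=-2\log q(x).
\]
For $\bullet\in\{\sH,\sL\}$, the regret of $M$ is
\[
\Reg^\bullet_N(M)=\sum_{n=n_0}^{N-1}\bigl(S_\bullet(X_{n+1},q_n)-S_\bullet(X_{n+1},p_*)\bigr).
\]
The \emph{H-factor} of two models is $\Reg^\sH_N(M_2)-\Reg^\sH_N(M_1)$. It does not involve $p_*$, and $M_1$ is selected when it is positive. The conjecture of \cite{shao19} is that it tends to $+\infty$ when $M_1$ contains $p_*$ and is nested in a larger model $M_2$.

\subsection{Nested and Singular Models}
\noindent When both models are correct, both regrets are $o(N)$, and the comparison is decided at a finer scale. The following examples show the cases to be covered.

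\begin{example}[Normal family]\label{ex:normal}
The family $\mathcal N(\mu,\sigma^2)$ with the improper prior $d\mu\,d\sigma/\sigma$ contains the family with known variance and prior $d\mu$. Both are regular.
\end{example}

\begin{example}[Gaussian mixtures]\label{ex:mix}
Let $p_\theta=\sum_{j\le l}t_j\,\mathcal N(\mu_j,I_d)$, with weights in the simplex and means in a cube. If $p_*$ has fewer than $l$ components, the true parameters form a set of positive dimension, and the posterior is not asymptotically normal.
\end{example}

\begin{example}[Neural networks]\label{ex:net}
Let $Y\mid W\sim\mathcal N(g_\theta(W),\sigma^2I_d)$, where $\sigma$ is known, $W$ is bounded, and $g_\theta$ is a $\tanh$ network with weights in a cube. Redundant hidden units make the model singular.
\end{example}

\section{The Hyv\"arinen Learning Coefficient}
\label{sec:models}
\subsection{Fisher Divergence and the Langevin Generator}
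\noindent Let $\cL=\Delta+\nabla\log p_*\cdot\nabla$, and put $\jet{g}=|g|+|\nabla g|+|\cL g|$. Direct differentiation gives
\begin{equation}\label{eq:score}
S_\sH(x,p_*r)-S_\sH(x,p_*)=\frac{2\cL r}{r}-\frac{|\nabla r|^2}{r^2},\qquad \cL e^f=e^f\bigl(\cL f+|\nabla f|^2\bigr).
\end{equation}
An integrable $C^1$ vector field with integrable divergence has total divergence zero. Applying this to $p_*g\nabla h$ yields
\begin{equation}\label{eq:ibp}
\E_*[g\,\cL h]=-\E_*[\nabla g\cdot\nabla h]\qquad\text{whenever }\jet g,\jet h\in L^2(P_*).
\end{equation}
In particular, the mean of $S_\sH(X,q)-S_\sH(X,p_*)$ is the Fisher divergence $\|\nabla\log(q/p_*)\|^2$ \cite{hyvarinen05}. To treat both scores together, we let $D=\nabla$ for $S_\sH$ and let $D$ be the identity for $S_\sL$.

\subsection{Standard Form}
\noindent Write $f_\theta=\log(p_\theta/p_*)$ and $K(\theta)=-\E_*f_\theta$. The next definition, adapted from \cite{watanabe09}, splits $f_\theta$ into a length and a direction.

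\begin{definition}[Standard Form]\label{def:standard}
A model has a standard form at $p_*$ if the following holds after a reparametrization that preserves the measure induced by $\pi$ on densities. The parameter space contains a compact Euclidean set $U$ with $\pi(U)<\infty$ such that:
\begin{itemize}
\item[(A1)] On $U$ we have $f_\theta=\rho(\theta)a_\theta$, where $\rho\ge0$ is continuous, $a_\theta$ is $C^2$ in $y$, $\|a_\theta\|=1$, and $K\ge c\rho^2$ for some $c>0$. For some function $G\ge1$,
\[
\jet{a_\theta}\le G,\qquad\jet{a_\theta-a_{\theta'}}\le G\,|\theta-\theta'|,\qquad\sup_{\theta\in U}\int G^jp_\theta<\infty\quad\text{for all }j.
\]
\item[(A2)] The volume $V(\varepsilon)=\pi\{\theta\in U:\rho\le\varepsilon\}$ is positive for $\varepsilon>0$. There are $\lambda>0$ and a probability measure $\nu$ on $U$ such that, for all $s>0$ and $\varphi\in C(U)$,
\[
\lim_{\varepsilon\to0}\frac1{V(\varepsilon)}\int_{U\cap\{\rho\le s\varepsilon\}}\varphi\,d\pi=s^{2\lambda}\int\varphi\,d\nu .
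\]
\item[(A3)] Almost surely, $\limsup_n n^{-1}\log F_n<0$, where
\[
F_n=\int_{\Theta\setminus U}e^{\sum_{i\le n}f_\theta(X_i)}\bigl(1+|\nabla f_\theta(X_n)|^2+|\cL f_\theta(X_n)|\bigr)\pi(d\theta).
\]
\end{itemize}
\end{definition}

\begin{remark}\label{rem:wald}
Condition (A3) follows from Wald's condition $\limsup_n n^{-1}\sup_{\theta\notin U}\sum_{i\le n}f_\theta(X_i)<0$, together with $\E_*\log^+F_j<\infty$ for one $j$. Indeed, $F_n$ is at most $\exp(\sup_{\theta\notin U}\sum_{i\le n-j}f_\theta(X_i))$ times a copy of $F_j$. By Borel--Cantelli, these copies are at most $e^{o(n)}$.
\end{remark}

Define $\xi_n(\theta)=n^{-1/2}\sum_{i\le n}(a_\theta(X_i)-\E_*a_\theta)$ on $U$. Rosenthal's inequality gives $\E_*|\xi_n(\theta)-\xi_n(\theta')|^j\le C_j|\theta-\theta'|^j$ for all $j\ge2$. By Kolmogorov's chaining argument, the supremum norm and the $\frac12$-H\"older seminorm of $\xi_n$ have moments of every order, bounded in $n$. Hence $\xi_n$ converges in law in $C(U)$ to a centered Gaussian process $\xi$.

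\begin{definition}[Hyv\"arinen Learning Coefficient]
For $z\in C(U)$, define the function
\[
m(z)=\frac{\int_U\int_0^\infty s\,a_\theta\,e^{sz(\theta)-s^2/2}s^{2\lambda-1}\,ds\,\nu(d\theta)}{\int_U\int_0^\infty e^{sz(\theta)-s^2/2}s^{2\lambda-1}\,ds\,\nu(d\theta)} .
\]
Its weak gradient is obtained by replacing $a_\theta$ with $\nabla a_\theta$. The coefficient of the model at $p_*$ is $\kappa=\E\|\nabla m(\xi)\|^2$. For the model consisting of $p_*$ alone, we set $m=0$ and $\lambda=\kappa=0$.
\end{definition}

We record two consequences of the definitions. Since $\E_*[e^{f_\theta}\mid W]=1$, Taylor's formula and (A1) give
\begin{equation}\label{eq:K}
|K-\rho^2/2|\le C\rho^3,\qquad \E_*\bigl|\E_*[f_\theta\mid W]\bigr|\le C\rho^2 .
\end{equation}
Condition (A2) forces $\pi\{\rho=0\}=0$. Applying it to $\varphi(\theta)=\E_*|\E_*[a_\theta\mid W]|$ then shows that $\E_*[m(z)\mid W]=0$. This will be used through the implication
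\begin{equation}\label{eq:inj}
\E_*[g\mid W]=0\ \text{ and }\ \|\nabla g\|=0\quad\Longrightarrow\quad\|g\|=0,
\end{equation}
which holds because $p_*$ is positive on $\R^d$.

\subsection{Regular and Analytic Models}
\begin{definition}[Regular Model]
A model is regular at $p_*=p_{\theta_*}$ if $\theta_*$ is interior to $\Theta\subset\R^k$ and the following hold.
\begin{itemize}
\item Near $\theta_*$, $\log p_\theta$ has continuous mixed derivatives up to order two in $\theta$ and two in $y$. The first and second $\theta$-derivatives $g$ of $f_\theta$ satisfy $\jet g\le G$, where each moment of $G$ under $p_\theta$ is bounded for $\theta$ near $\theta_*$.
\item The scores $\partial_{\theta_i}f_\theta|_{\theta_*}$ span a subspace $T\subset L^2(P_*)$ of dimension $k$.
\item The prior has a positive continuous density near $\theta_*$, and (A3) holds for every neighborhood $U$ of $\theta_*$.
\end{itemize}
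\end{definition}

\begin{definition}[Analytic Model]\label{def:analytic}
A model is analytic if the following hold.
\begin{itemize}
\item $\Theta=\{\theta\in O:c_1(\theta)\ge0,\dots,c_l(\theta)\ge0\}$, where $O\subset\R^k$ is open and connected and the $c_i$ are nonzero real analytic functions. The set $\Theta$ is compact and is the closure of its interior. The prior is a probability measure with a positive continuous density on $\Theta$.
\item There are a density $p_0$ and a function $G_0\ge1+|\nabla\log p_0|$, locally bounded in $y$. Each moment of $G_0$ is bounded uniformly over $p_0$ and the $p_\theta$.
\item Let $\mathcal B$ be the Banach space of functions that are $C^2$ in $y$, with norm $\sup_x(|g|+|\nabla g|+|\nabla^2g|)/G_0$. There is a real analytic map $\theta\mapsto\psi_\theta$ from $O$ to $\mathcal B$ such that, on $\Theta$, either $p_\theta=p_0e^{\psi_\theta}$, or $p_\theta=p_0\psi_\theta$ with $\psi_\theta\ge1/G_0$.
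\end{itemize}
For such a model, we put $\delta(\theta,\theta')=\|\psi_\theta-\psi_{\theta'}\|_{L^2(p_0)}$.
\end{definition}

The models of Example~\ref{ex:normal} are regular, by Remark~\ref{rem:wald} with $j=2$. Under uniform priors, Example~\ref{ex:mix} is analytic with $\psi_\theta=\sum_jt_je^{\mu_j\cdot y-|\mu_j|^2/2}$ and $G_0=Ce^{C|y|}$. So is Example~\ref{ex:net}, with $\psi_\theta=(g_\theta\cdot y-|g_\theta|^2/2)/\sigma^2$ and $G_0=C(1+|y|)$.

We say that $M_1$ is \emph{nested} in $M_2$ if $p^{(1)}_\theta=p^{(2)}_{\iota(\theta)}$ for a map $\iota:\Theta_1\to\Theta_2$. For regular models, $\iota$ is $C^1$ and matches the two true parameters. For analytic models, $\iota$ is analytic from $O_1$ to $O_2$, and $M_1$ inherits $p_0$, $G_0$, and $\psi\circ\iota$. No relation between the two priors is required.

\section{Regret and Consistency Analysis of the H-score}
\label{sec:analysis}
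\noindent Lemma~\ref{lem:form} puts both model classes in standard form. Lemmas~\ref{lem:post} and~\ref{lem:avg} control the posterior and its logarithmic averages, and Lemma~\ref{lem:drift} computes the drift of the regret. Together they give Theorem~\ref{thm:regret}, which reduces consistency to the inequality $\kappa_2>\kappa_1$. We prove this inequality in Theorems~\ref{thm:regular} and~\ref{thm:singular}. We end with Gaussian regression, where $\kappa$ is proportional to $\lambda$.

\begin{lemma}[Existence of a Standard Form]\label{lem:form}
\begin{enumerate}
\item A regular model has a standard form with $\lambda=k/2$. Moreover, $m(\xi)=\sum_i\zeta_ie_i$, where $(e_i)$ is any orthonormal basis of $T$ and $\zeta\sim\mathcal N(0,I_k)$.
\item An analytic model with more than one density has a standard form at each $p_*=p_{\theta_*}$. The set $U$ is the whole parameter space, $G$ is a constant times a power of $G_0$, and $\rho\asymp\delta(\cdot,\theta_*)$.
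\end{enumerate}
\end{lemma}
\begin{proof}
1) Change coordinates linearly so that the scores are $e=(e_1,\dots,e_k)$. Write $\theta=\theta_*+t\omega$ with $(t,\omega)\in U=[0,t_0]\times\mathbb S^{k-1}$. Then $f_\theta=t\,b_{t,\omega}$, where
\[
b_{t,\omega}=\int_0^1\omega\cdot\partial_\theta f_{\theta_*+\tau t\omega}\,d\tau,\qquad b_{0,\omega}=\omega\cdot e .
\]
Put $\rho=t\|b_{t,\omega}\|=t(1+O(t))$ and $a=b/\|b\|$. For small $t_0$, (A1) holds, with $K\ge c\rho^2$ given by \eqref{eq:K}. Continuity of the prior gives (A2) with $2\lambda=k$ and $\nu$ uniform on $\{0\}\times\mathbb S^{k-1}$. Finally, $\xi(0,\omega)=\omega\cdot\zeta$. In the integral defining $m(\xi)$, the vector $s\omega$ therefore has law $\mathcal N(\zeta,I_k)$.

2) We follow \cite{watanabe09}, keeping track of the derivatives in $y$. We use resolution of singularities in the following form (\cite{hironaka64}; see \cite[Ch.~2]{watanabe09}). Given finitely many nonzero analytic functions on $O$, there is a proper analytic map $\phi$ from a manifold onto a neighborhood of $\Theta$ that is a diffeomorphism off null sets. Around each point there are coordinates $u$ in which the Jacobian of $\phi$, and each function composed with $\phi$, is a monomial times a nonvanishing analytic function.

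Apply this to $\delta(\cdot,\theta_*)^2,c_1,\dots,c_l$. In a small coordinate cube, $\delta(\phi(u),\theta_*)\asymp|u^\alpha|$ for a multi-index $\alpha$. Expand $\psi_{\phi(u)}-\psi_{\theta_*}$ as a power series in $\mathcal B$. Pairing it with any element of $L^2(p_0)$ gives a scalar series that is $O(|u^\alpha|)$. Hence the coefficient of $u^{\alpha'}$ vanishes almost everywhere unless $\alpha'\ge\alpha$. After deleting a null set of covariates, it vanishes identically. Thus
\[
\psi_{\phi(u)}-\psi_{\theta_*}=u^\alpha\tilde b_u,
\]
where $\tilde b_u$ is analytic in $\mathcal B$ and $\|\tilde b_u\|_{L^2(p_0)}$ is bounded away from zero.

Cover the compact set $\phi^{-1}(\Theta)$ by finitely many such cubes. Take a continuous partition of unity whose members are positive on the open cubes. Each $c_i\circ\phi$ has constant sign on each open orthant of a cube. Keep the orthants that map into $\Theta$, identify their closures with $[0,1]^k$, and let $U$ be their disjoint union. On each box, the prior becomes $\chi(u)u^\beta du$, where $\chi$ is continuous, and positive on $[0,1)^k$.

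On a box we have $f_{\phi(u)}=u^\alpha b_u$. In the two cases of Definition~\ref{def:analytic}, respectively,
\[
b_u=\tilde b_u\qquad\text{or}\qquad b_u=\tilde b_u\int_0^1\frac{d\tau}{(1-\tau)\psi_{\theta_*}+\tau\psi_{\phi(u)}} .
\]
The denominator is at least $1/G_0$, and $|\nabla\log p_*|\le CG_0^2$. So $b_u$ satisfies the envelope and Lipschitz bounds of (A1) with $CG_0^C$, and $\|b_u\|$ is bounded away from zero. Put $\rho=u^\alpha\|b_u\|$ and $a_u=b_u/\|b_u\|$. The bound $K\ge c\rho^2$ follows from \eqref{eq:K} for small $\rho$, and from compactness elsewhere. This proves (A1), and (A3) is trivial.

For (A2), note that $V(\varepsilon)>0$ because $\theta_*$ lies in the support of the prior. Boxes with $\alpha=0$ do not contribute for small $\varepsilon$. On any other box, let $2\lambda'=\min_j(\beta_j+1)/\alpha_j$. Write $u=(u',u'')$, where $u'$ collects the $\ell$ coordinates attaining the minimum. Under the normalized measure $u^\beta du$, the variables $-\alpha_j\log u_j$ for these coordinates are independent exponentials of rate $2\lambda'$. Therefore the event $\{(u')^\alpha\le t\}$ has measure asymptotic to a positive multiple of $t^{2\lambda'}\log^{\ell-1}(1/t)$, and conditionally on it $u'\to0$ in probability as $t\to0$. Since $(u'')^{\beta-2\lambda'\alpha}$ is integrable, dominated convergence gives
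\[
\frac{\int_{\rho\le s\varepsilon}\varphi\chi\,u^\beta du}{\varepsilon^{2\lambda'}\log^{\ell-1}(1/\varepsilon)}\longrightarrow c'\,s^{2\lambda'}\int\frac{(\varphi\chi)(0,u'')}{\|b_{(0,u'')}\|^{2\lambda'}}\,(u'')^{\beta-2\lambda'\alpha}\,du'',\qquad c'>0 .
\]
Summing over the boxes gives (A2). The dominant boxes are those with the least $\lambda'$ and, among these, the largest $\ell$.
\end{proof}

In the analytic case, $\lambda$ is the real log canonical threshold of $K$ \cite{watanabe09}. Next, put $R=\sqrt n\,\rho$. For $z\in C(U)$, let $\av{\cdot}_{n,z}$ be the expectation under the probability measure
\[
A_n(z)^{-1}\exp\bigl(R\,z(\theta)-nK(\theta)\bigr)\,\pi(d\theta)\quad\text{on }U,
\]
where $A_n(z)$ is the normalizing constant. Let $m_n(z)=\av{Ra_\theta}_{n,z}$. Since $\sum_{i\le n}f_\theta(X_i)=R\,\xi_n-nK$, the posterior conditioned on $U$ is $\av\cdot_n:=\av\cdot_{n,\xi_n}$. In particular, $m_n(\xi_n)=\sqrt n\av{f}_n$.

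\begin{lemma}[Posterior Moments]\label{lem:post}
Assume (A1) and (A2). Let $Z=1+\|z\|_\infty$ and $Z'=1+\|z'\|_\infty$. Then
\begin{gather}
C^{-1}e^{-Z}\le A_n(z)/V(n^{-1/2})\le Ce^{CZ^2},\qquad\av{e^{2R/Z}}_{n,z}\le C,\label{eq:post}\\
\|Dm_n(z)\|\le CZ,\qquad\|Dm_n(z)-Dm_n(z')\|\le C(Z+Z')^2\|z-z'\|_\infty,\label{eq:lip}
\end{gather}
and $\|Dm_n(z)-Dm(z)\|\to0$ for each $z$.
\end{lemma}
\begin{proof}
By (A2) and $\pi(U)<\infty$, we have $V(2\varepsilon)\le CV(\varepsilon)$ for all $\varepsilon>0$. Hence $\pi\{R\le s\}\le Cs^CV(n^{-1/2})$ for $s\ge1$, and so
\begin{equation}\label{eq:gauss}
\int_Ue^{-cR^2/4}\,d\pi\le CV(n^{-1/2}).
\end{equation}
Also $cR^2\le nK\le CR^2$. Restricting to $\{R\le1\}$ gives the lower bound on $A_n$. The inequality $RZ-cR^2\le CZ^2-cR^2/4$ and \eqref{eq:gauss} give the upper bound.

On $\{R<6Z/c\}$, we have $e^{2R/Z}\le e^{12/c}$. On the complement,
\[
2R/Z+RZ-cR^2\le-cR^2/2\le-9Z^2/c-cR^2/4 .
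\]
This region therefore contributes at most $Ce^{Z-9Z^2/c}\le C$ to $\av{e^{2R/Z}}_{n,z}$. This proves \eqref{eq:post}, and it follows that $\av{R^j}_{n,z}\le C_jZ^j$.

The derivative of $m_n$ at $z$ in a direction $h$ is the covariance of $Ra_\theta$ and $Rh(\theta)$ under $\av\cdot_{n,z}$. Since $\|Da_\theta\|\le\|G\|$, we obtain \eqref{eq:lip}.

Finally, by (A2), the image of $\pi/V(n^{-1/2})$ under $\theta\mapsto(R,\theta)$ converges vaguely on $[0,\infty)\times U$ to $2\lambda s^{2\lambda-1}ds\otimes\nu$. By \eqref{eq:K}, $nK-R^2/2\to0$ uniformly for bounded $R$. By \eqref{eq:gauss}, large values of $R$ are negligible uniformly in $n$. The map $\theta\mapsto Da_\theta$ is continuous from $U$ into $L^2(P_*)$, so the integrals converge in norm.
\end{proof}

\begin{lemma}[Logarithmic Averages]\label{lem:avg}
Let $\Psi_n:C(U)\to[0,\infty)$ converge pointwise to $\Psi$, and suppose that
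\[
|\Psi_n(z)-\Psi_n(z')|\le C(1+\|z\|_\infty+\|z'\|_\infty)^C\|z-z'\|_\infty .
\]
Then $\E_*\Psi_n(\xi_n)\to\E\Psi(\xi)$, and almost surely $\frac1{\log N}\sum_{n\le N}\Psi_n(\xi_n)/n\to\E\Psi(\xi)$.
\end{lemma}
\begin{proof}
If $z_n\to z$, then $\Psi_n(z_n)\to\Psi(z)$. The first claim thus follows from the weak convergence of $\xi_n$ and its moment bounds.

For the second, we argue as in \cite{lacey90}. If $j\le n$, then $\xi'=\xi_n-\sqrt{j/n}\,\xi_j$ is independent of $\xi_j$. By H\"older's inequality, $\Psi_n(\xi_n)-\Psi_n(\xi')$ has $L^2$ norm at most $C\sqrt{j/n}$. Hence
\[
|\mathrm{Cov}(\Psi_j(\xi_j),\Psi_n(\xi_n))|\le C\sqrt{j/n}.
\]
The variance of the sum is then at most $C\sum_{j\le n\le N}j^{-1/2}n^{-3/2}\le C\log N$. Chebyshev's inequality and Borel--Cantelli give convergence along $N_i=\lceil e^{i^2}\rceil$. The sum is nondecreasing and $\log N_{i+1}/\log N_i\to1$, so the whole sequence converges.
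\end{proof}

From now on, let $Z_n=1+\|\xi_n\|_\infty$ and $\epsilon=\epsilon_n(x)=Z_nG(x)/\sqrt n$. Let $r_n=\av{e^f}_n$, whose derivatives are taken under the integral sign.

\begin{lemma}[Drift of the Regret]\label{lem:drift}
Assume (A1) and (A2). For each score there is a function $Q_n$, determined by $X_1,\dots,X_n$, such that $|Q_n|\le C(\epsilon+\epsilon^2)$ and
\begin{equation}\label{eq:drift}
\int Q_n\,p_*=\frac1n\|Dm_n(\xi_n)\|^2+O(Z_n^3n^{-3/2}).
\end{equation}
Wherever $\epsilon\le1$, we have $r_n\ge1/C$ and $\jet{r_n-1}\le C\epsilon$, and
\begin{equation}\label{eq:expand}
D\log r_n=D\av f_n+O(\epsilon^2),\qquad S(x,p_*r_n)-S(x,p_*)=Q_n(x)+O(\epsilon^3).
\end{equation}
\end{lemma}
\begin{proof}
We omit the index $n$ on averages. Define
\begin{align*}
Q_n^\sH&=2\av{\cL f}+2\av{f\cL f+|\nabla f|^2}-2\av f\av{\cL f}-|\av{\nabla f}|^2,\\
Q_n^\sL&=-2\av f-\av{f^2}+\av f^2 .
\end{align*}
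We have $\jet{f_\theta}\le\epsilon R/Z_n$. So \eqref{eq:post} gives $\av{\jet f^j}\le C_j\epsilon^j$ everywhere, which bounds $Q_n$. Where $\epsilon\le1$, it also gives $\av{\jet f^je^{|f|}}\le C_j\epsilon^j$, and Jensen's inequality gives $r_n\ge e^{-\av{|f|}}\ge1/C$. At such points,
\begin{gather*}
r_n=1+\av f+\tfrac12\av{f^2}+O(\epsilon^3),\qquad\nabla r_n=\av{\nabla f}+O(\epsilon^2),\\
\cL r_n=\av{\cL f}+\av{f\cL f+|\nabla f|^2}+O(\epsilon^3).
\end{gather*}
Substituting into \eqref{eq:score} and into $\log r_n$ proves \eqref{eq:expand}.

By \eqref{eq:ibp} and Fubini's theorem, the first two terms of $Q_n^\sH$ have mean zero under $p_*$, and the third has mean $2\|\av{\nabla f}\|^2$. So $\int Q^\sH_np_*=\|\av{\nabla f}\|^2$. For the logarithmic score, $\int Q^\sL_np_*=\av{2K-\rho^2}+\|\av f\|^2$, and \eqref{eq:K} bounds the first term.
\end{proof}

\begin{theorem}\label{thm:regret}
Let $M$ have a standard form at $p_*$. Then, almost surely,
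\[
\frac{\Reg^\sH_N(M)}{\log N}\to\kappa=\lim_{n\to\infty}n\,\E_*\|\nabla\av f_n\|^2,\qquad\frac{\Reg^\sL_N(M)}{\log N}\to\E\|m(\xi)\|^2=2\lambda .
\]
\end{theorem}
\begin{proof}
Since $\E_*\epsilon_n(X_{n+1})^j\le C_jn^{-j/2}$, the series $\sum_n\epsilon_n(X_{n+1})^3$ converges almost surely. In particular, $\epsilon_n(X_{n+1})\le1$ for all large $n$. Likewise, $\sum_nZ_n^3n^{-3/2}<\infty$ almost surely.

We first remove $\Theta\setminus U$. By (A2), $\log V(\varepsilon)/\log\varepsilon\to2\lambda$, so \eqref{eq:post} gives $A_n(\xi_n)\ge e^{-o(n)}$. For large $n$, the values at $X_{n+1}$ of $q_n/p_*$, $\nabla(q_n/p_*)$, and $\cL(q_n/p_*)$ differ from those for $r_n$ by at most $C(F_n+F_{n+1})/A_n(\xi_n)$. This is summable by (A3). Hence \eqref{eq:score} and Lemma~\ref{lem:drift} show that
\begin{equation}\label{eq:reduce}
\Reg_N(M)-\sum_{n=n_0}^{N-1}Q_n(X_{n+1})\quad\text{is almost surely bounded.}
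\end{equation}

The variables $Q_n(X_{n+1})-\int Q_np_*$ are martingale differences with second moments at most $C/n$. Because $\sum_n1/(n\log^2n)<\infty$, martingale convergence and Kronecker's lemma show that their sum is $o(\log N)$ almost surely. Now use \eqref{eq:drift}, and apply Lemma~\ref{lem:avg} to $\Psi_n=\|Dm_n\|^2$, as Lemma~\ref{lem:post} permits. We obtain $\Reg_N(M)/\log N\to\E\|Dm(\xi)\|^2$, together with the limit formula for $\kappa$.

The logarithmic regret telescopes, so it equals $-2\log A_N(\xi_N)$ up to an almost surely bounded term. By \eqref{eq:post}, its ratio to $\log N$ tends to $2\lambda$ in probability. This identifies the second limit.
\end{proof}

The coefficient $2\lambda$ for the logarithmic score is Watanabe's \cite{watanabe09}. It measures only the size of the limiting prediction error $m(\xi)$, whereas $\kappa$ also depends on its direction. For this reason, $\lambda_2>\lambda_1$ does not by itself imply $\kappa_2>\kappa_1$.

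\begin{theorem}\label{thm:regular}
Let $M_1$ be nested in $M_2$, both regular at $p_*$, with dimensions $k_1<k_2$. Let $e_1,\dots,e_{k_2}$ be an orthonormal basis of $T_2$ whose first $k_1$ elements span $T_1$. Then, almost surely,
\[
\frac{\Reg^\sH_N(M_2)-\Reg^\sH_N(M_1)}{\log N}\longrightarrow\kappa_2-\kappa_1=\sum_{i=k_1+1}^{k_2}\|\nabla e_i\|^2>0 .
\]
\end{theorem}
\begin{proof}
The chain rule gives $T_1\subset T_2$, so such a basis exists. By Lemma~\ref{lem:form}, $\kappa_j=\sum_{i\le k_j}\|\nabla e_i\|^2$. By \eqref{eq:K}, scores have conditional mean zero given $W$, so each term is positive by \eqref{eq:inj}. Theorem~\ref{thm:regret} completes the proof.
\end{proof}

This proves the conjecture of \cite{shao19} for regular models. The next result gives the second-order term.

\begin{proposition}[Fluctuations]\label{prop:clt}
In Theorem~\ref{thm:regular}, assume also that the prior densities are Lipschitz near the true parameters. Let $\Pi_j^\perp$ be the orthogonal projection of $L^2(P_*)$ onto $T_j^\perp$, and put $\eta_i=\Pi_2^\perp\cL e_i-\mathbb 1_{\{i\le k_1\}}\Pi_1^\perp\cL e_i$. Then, in law,
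\[
\frac{\Reg^\sH_N(M_2)-\Reg^\sH_N(M_1)-(\kappa_2-\kappa_1)\log N}{\sqrt{\log N}}\longrightarrow\mathcal N\Bigl(0,\;4\sum_{i\le k_2}\|\eta_i\|^2\Bigr).
\]
\end{proposition}
\begin{proof}
Consider one model, in the coordinates of Lemma~\ref{lem:form}. Put $\zeta_n=n^{-1/2}\sum_{i\le n}e(X_i)$ and $h=\sqrt n(\theta-\theta_*)$. Let $E_n$ be the event that $Z_n$ and the $\frac12$-H\"older seminorm of $\xi_n$ are at most $n^{1/100}$. By Borel--Cantelli, $E_n$ holds for all large $n$ almost surely.

On $E_n$, for $|h|\le n^{1/50}$, the log posterior density is a constant plus $h\cdot\zeta_n-|h|^2/2+O(n^{-1/5})$. By \eqref{eq:post}, the remaining values of $h$ contribute less than any power of $n^{-1}$ to its mass and mean. The same is true for $\mathcal N(\zeta_n,I_k)$. Hence $\av h_n=\zeta_n+O(n^{-1/6})$, and Taylor's formula gives
\begin{equation}\label{eq:plug}
\jet{\av f_n-\zeta_n\cdot e/\sqrt n}\le CGn^{-2/3}\quad\text{on }E_n .
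\end{equation}

Let $J_{ij}=\E_*[\nabla e_i\cdot\nabla e_j]$ and $B_n=\zeta_n^\top J\zeta_n$. The centered quadratic terms of $Q_n^\sH$ have summable variances. Replacing $\av f_n$ by $\zeta_n\cdot e/\sqrt n$ on $E_n$ changes the linear term by martingale differences with summable variances, and it changes the drift by a summable amount. Both statements follow from \eqref{eq:plug}. So \eqref{eq:reduce} becomes
\[
\Reg_N^\sH(M)=\sum_{n<N}\Bigl(\frac{2\,\zeta_n\cdot\cL e(X_{n+1})}{\sqrt n}+\frac{B_n}n\Bigr)+O_P(1).
\]
With $e$ evaluated at $X_{n+1}$, we have the identity
\[
B_{n+1}-B_n=\frac{-B_n+2\sqrt n\,\zeta_n^\top Je+e^\top Je}{n+1}.
\]
We sum it, using $B_N=O_P(1)$ and $\E_*[e^\top Je]=\kappa$, and obtain
\[
\Reg_N^\sH(M)=\kappa\log N+2\sum_{n<N}\frac{\zeta_n\cdot(\cL e+Je)(X_{n+1})}{\sqrt n}+O_P(1).
\]
By \eqref{eq:ibp}, $\cL e+Je=\Pi^\perp\cL e$. Subtracting the two expansions leaves the martingale $2\sum_n\zeta_n\cdot\eta(X_{n+1})/\sqrt n$. By Lemma~\ref{lem:avg}, its conditional variance divided by $\log N$ tends to $4\sum_i\|\eta_i\|^2$. Its increments have summable fourth moments, so the martingale central limit theorem \cite[Cor.~3.1]{hall80} applies.
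\end{proof}

In singular models, the limiting directions need not form a linear space, and the proof of Theorem~\ref{thm:regular} is unavailable. We replace it with a Pythagorean identity that comes from the propriety of the scores. Below, $m^{(1)}$ and $m^{(2)}$ denote $m(\xi)$ for the two models. They are coupled by taking the limit of $\xi_n$ jointly on the disjoint union of $U_1$ and $U_2$.

\begin{theorem}\label{thm:singular}
Let $M_1$ be nested in $M_2$, both analytic, with $\pi_2\{\theta:p^{(2)}_\theta\in M_1\}=0$. For $\pi_1$-almost every $\theta_*$, the coefficients at $p_*=p^{(1)}_{\theta_*}$ satisfy
\begin{equation}\label{eq:pyth}
\kappa_2-\kappa_1=\E\|\nabla(m^{(2)}-m^{(1)})\|^2>0,\qquad2(\lambda_2-\lambda_1)=\E\|m^{(2)}-m^{(1)}\|^2>0 .
\end{equation}
For such $\theta_*$, the H-factor is almost surely $(\kappa_2-\kappa_1+o(1))\log N$, and it tends to $+\infty$.
\end{theorem}
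\begin{proof}
We prove the two identities in Steps 1 and 2, and strict positivity in Steps 3 and 4.

\emph{Step 1: Drift under the smaller model.} Fix either score, and put
\[
z_n=S(\cdot,q_n^{(2)})-S(\cdot,q_n^{(1)}),\qquad d_n=\int z_n\,q_n^{(1)},\qquad v_n=\int z_n^2\,q_n^{(1)} .
\]
These are functions of the data alone. Let $g_n=\log(q_n^{(2)}/q_n^{(1)})$. Integration by parts for $S_\sH$, and $\int e^{g_n}q_n^{(1)}=1$ for $S_\sL$, give
\[
d_n^\sH=\int|\nabla g_n|^2q_n^{(1)},\qquad d_n^\sL=2\int(e^{g_n}-1-g_n)\,q_n^{(1)} .
\]

Fix any $\theta_*\in\Theta_1$. Take standard forms of both models at $p_*$, with a common $G$ and $Z_n$. If $M_1$ is a single density, put $r_n^{(1)}=1$ and $m_n^{(1)}=0$. Since $U_j$ is the whole parameter space, $q_n^{(j)}=p_*r_n^{(j)}$. The ratios $\nabla r_n/r_n$ and $\cL r_n/r_n$ are weighted averages of $\nabla f$ and $\cL f+|\nabla f|^2$. Therefore
\begin{equation}\label{eq:global}
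|g_n|+|\nabla g_n|^2+|z_n|\le CG^2
\end{equation}
for all $x$ and all data. Each moment of $G$ is bounded under $p_*$, $q_n^{(1)}$, and $q_n^{(2)}$.

On $\{\epsilon\le1\}$, Lemma~\ref{lem:drift} gives $|g_n|+|z_n|\le C\epsilon$, $q_n^{(1)}=p_*(1+O(\epsilon))$, and
\[
Dg_n=n^{-1/2}D(m_n^{(2)}-m_n^{(1)})(\xi_n)+O(\epsilon^2).
\]
The first term on the right is $O(\epsilon)$ for all $x$. On $\{\epsilon>1\}$, we use \eqref{eq:global} and bound the indicator of this set by $\epsilon^3$ or $\epsilon^2$. It follows that
\[
d_n=\frac1n\|D(m_n^{(2)}-m_n^{(1)})(\xi_n)\|^2+O(Z_n^3n^{-3/2}),\qquad v_n\le\frac{CZ_n^2}n .
\]
By Lemmas~\ref{lem:post} and~\ref{lem:avg}, for every $\theta_*$ we have, almost surely,
\begin{equation}\label{eq:dv}
\frac1{\log N}\sum_{n<N}d_n\to\E\|D(m^{(2)}-m^{(1)})\|^2,\qquad\sum_{n\ge n_0}\frac{v_n}{\log^2n}<\infty .
\end{equation}

\emph{Step 2: Randomizing the truth.} Draw $\theta_*$ from $\pi_1$, and then draw the data. Under the marginal law $\mathbb P_1$ of the data, $X_{n+1}$ has conditional density $q_n^{(1)}$ given the past. By \eqref{eq:global}, the partial sums of
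\[
\sum_n\frac{z_n(X_{n+1})-d_n}{\log n}
\]
form a square-integrable martingale under $\mathbb P_1$. By \eqref{eq:dv}, its total conditional variance is finite $\mathbb P_1$-almost surely, so it converges. Kronecker's lemma gives $\sum_{n<N}(z_n(X_{n+1})-d_n)=o(\log N)$.

By Fubini's theorem, this also holds almost surely under $P_*$, for $\pi_1$-almost every $\theta_*$. But $\sum_{n<N}z_n(X_{n+1})=\Reg_N(M_2)-\Reg_N(M_1)$. Comparing \eqref{eq:dv} with Theorem~\ref{thm:regret} proves both identities in \eqref{eq:pyth}.

\emph{Step 3: The prior $\pi_2$ has little mass near $M_1$.} Put $\bar\delta(\theta)=\min_{\theta'\in\Theta_1}\delta(\theta,\iota(\theta'))$ on $\Theta_2$. Since $\delta^2$ is analytic and $\Theta_1$ is compact and semianalytic, $\bar\delta$ is continuous and subanalytic. Its zero set $\mathcal Z$ is compact and subanalytic. It is Lebesgue null by assumption, so its dimension is less than $k_2$.

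We use two results from \cite{bierstone88}. The \L ojasiewicz inequality \cite[Thm.~6.4]{bierstone88} gives $\mathrm{dist}(\theta,\mathcal Z)\le C\bar\delta(\theta)^\gamma$ on $\Theta_2$, for some $\gamma>0$. The uniformization theorem \cite[Thm.~0.1]{bierstone88} expresses $\mathcal Z$ as an analytic image of a compact manifold of the same dimension. Hence the $t$-neighborhood of $\mathcal Z$ has volume $O(t)$, and
\[
\pi_2\{\bar\delta\le\varepsilon\}\le C\varepsilon^\gamma .
\]

\emph{Step 4: Strict inequalities.} Regard $\pi_1$ as a measure on $\Theta_2$ through $\iota$. Let $B(\theta,\varepsilon)$ be the closed ball of the pseudometric $\delta$. If $\theta_*\in B(\theta,\varepsilon)$, then $B(\theta,\varepsilon)\subset B(\theta_*,2\varepsilon)$. Therefore
\[
\int\frac{\pi_2(B(\theta_*,\varepsilon))}{\pi_1(B(\theta_*,2\varepsilon))}\,\pi_1(d\theta_*)=\int\pi_2(d\theta)\int_{B(\theta,\varepsilon)}\frac{\pi_1(d\theta_*)}{\pi_1(B(\theta_*,2\varepsilon))}\le\pi_2\{\bar\delta\le\varepsilon\}\le C\varepsilon^\gamma .
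\]
Multiply by $\varepsilon^{-\gamma/2}$ and sum over $\varepsilon=2^{-i}$. For $\pi_1$-almost every $\theta_*$, the ratio in the first integral is then $O(\varepsilon^{\gamma/2})$ along this sequence. By Lemma~\ref{lem:form} and (A2), the same ratio is $\varepsilon^{2(\lambda_2-\lambda_1)+o(1)}$. Thus $\lambda_2-\lambda_1\ge\gamma/4$.

By the second identity in \eqref{eq:pyth}, $m^{(2)}-m^{(1)}$ is nonzero with positive probability. It has conditional mean zero given $W$. So \eqref{eq:inj} and the first identity give $\kappa_2>\kappa_1$.
\end{proof}

\begin{remark}
Suppose that $p_*$ satisfies the Poincar\'e inequality $\E_*\mathrm{Var}(g\mid W)\le C_P\|\nabla g\|^2$. Then Theorems~\ref{thm:regular} and~\ref{thm:singular} give $\kappa_2-\kappa_1\ge2(\lambda_2-\lambda_1)/C_P$. Asymptotically, the H-factor is thus at least $2/C_P$ times the log Bayes factor. A related role of $C_P$ in the efficiency of score matching is established in \cite{koehler23}.
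\end{remark}

\begin{corollary}[Order Selection]\label{cor:order}
Let $M_1,\dots,M_l$ be analytic models. Suppose that each is nested in the next and has prior probability zero there. For each $j$ and $\pi_j$-almost every true parameter, almost surely, $M_j$ has the strictly smallest H-score for all large $N$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:singular} excludes $M_i$ for $i>j$. Let $i<j$. For almost every true parameter, $p_*\notin M_i$, so $K_0=\min_{\Theta_i}K>0$. The uniform law of large numbers gives $\liminf_N\Reg_N^\sL(M_i)/N\ge2K_0$.

For a probability measure $\mu$ on $\Theta_i$, let $\Phi_\bullet(\mu)$ be the mean under $p_*$ of $S_\bullet(X,\int p_\theta\,d\mu)-S_\bullet(X,p_*)$. As in \eqref{eq:global}, the integrand is bounded by $CG^2$, where $G$ is the envelope for $M_j$. So $\Phi_\sH$ and $\Phi_\sL$ are nonnegative and continuous on a weakly compact set. If $\Phi_\sH(\mu)=0$, the mixture equals $p_*$, and $\Phi_\sL(\mu)=0$. By compactness, $\Phi_\sL\le K_0+C\Phi_\sH$.

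By the martingale strong law, each regret differs by $o(N)$ from the sum of its $\Phi$ over the successive posteriors. Hence $\liminf_N\Reg_N^\sH(M_i)/N\ge K_0/C$, whereas $\Reg_N^\sH(M_j)=O(\log N)$.
\end{proof}

For instance, in Example~\ref{ex:mix} with a known upper bound on the order, the H-score recovers the number of components at almost every true parameter.

\begin{proposition}[Gaussian Regression]\label{prop:gauss}
Let $M$ have a standard form at $p_*$, with $Y\mid W\sim\mathcal N(g_\theta(W),\sigma^2I_d)$ and $\sigma$ known. Then $\kappa=2\lambda/\sigma^2$.
\end{proposition}
\begin{proof}
Each $f_\theta$ is affine in $y$. Hence so is $m_n(z)$, and so is its limit $m(z)$. Since $m(z)$ has conditional mean zero, it has the form $b(W)\cdot(Y-\E_*[Y\mid W])$. Thus $\|m(z)\|^2=\sigma^2\|\nabla m(z)\|^2$, and Theorem~\ref{thm:regret} applies.
\end{proof}

For the networks of Example~\ref{ex:net}, the H-factor therefore equals $2/\sigma^2$ times the log Bayes factor, up to $o(\log N)$, at every true parameter shared by the two models.

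\section{Closed-Form Examples}
\label{sec:examples}
\subsection{Regular Models}
\noindent In Example~\ref{ex:normal}, put $t=(y-\mu_*)/\sigma_*$. The normalized scores are $e_1=t$ and $e_2=(t^2-1)/\sqrt2$, so the H-factor grows like $(2/\sigma_*^2)\log N$. Both scores are eigenfunctions of $\cL$, and the variance in Proposition~\ref{prop:clt} is zero.

This cancellation does not occur in general. Compare the standard logistic density with its location family under a flat prior. The score $t=\tanh(y/2)$ is uniform on $(-1,1)$, and $e_1=\sqrt3\,t$ satisfies $\cL e_1=\sqrt3(t^3-t)$. Hence $\kappa=2/5$ and $\eta_1=\sqrt3(t^3-3t/5)$. The H-factor is asymptotically normal with mean $\frac25\log N$ and variance $\frac{48}{175}\log N$.

\subsection{Failure at an Exceptional Parameter}
\noindent Let $Y$ be a $2\times2$ matrix with independent entries $Y_{ij}\sim\mathcal N(\sigma_{ij}u_iv_j,\sigma_{ij}^2)$. The known numbers $\sigma_{ij}>0$ only fix the units of measurement. Let $M_2$ be this rank-one model, with $(u,v)$ uniform on $[-1,1]^4$. Let $M_1$ be the regular submodel $u=(t,0)$, $v=(1,0)$, with $t$ uniform on $[-1,1]$. The pair satisfies the assumptions of Theorem~\ref{thm:singular}.

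\begin{proposition}\label{prop:counter}
Let the true mean be zero. Almost surely, the log Bayes factor in favor of $M_1$ is $(\frac12+o(1))\log N$, while
\[
\frac{\Reg^\sH_N(M_2)-\Reg^\sH_N(M_1)}{\log N}\longrightarrow\frac12\bigl(\sigma_{12}^{-2}+\sigma_{21}^{-2}+\sigma_{22}^{-2}-\sigma_{11}^{-2}\bigr).
\]
In particular, if $\sigma_{11}=1/2$ and the other $\sigma_{ij}$ equal one, the H-score selects the larger model for all large $N$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:form}, $\lambda_1=1/2$ and $\kappa_1=\sigma_{11}^{-2}$. In $M_2$, we have $\rho\asymp|u||v|$. So $V(\varepsilon)\asymp\varepsilon^2\log(1/\varepsilon)$ and $\lambda_2=1$. Theorem~\ref{thm:regret} gives the claim about the Bayes factor.

Next, $\partial f_\theta/\partial y_{ij}=u_iv_j/\sigma_{ij}$. By Theorem~\ref{thm:regret},
\[
\kappa_2=\lim_{n\to\infty}\sum_{i,j}\sigma_{ij}^{-2}\,n\,\E_*\av{u_iv_j}_n^2 .
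\]
The posterior depends only on the standardized entries $Y_{ij}/\sigma_{ij}$, so the four numbers $n\E_*\av{u_iv_j}_n^2$ do not depend on the $\sigma_{ij}$. They are equal, because exchanging rows or columns preserves both the prior and the law of the standardized data. When all $\sigma_{ij}=1$, their sum tends to $2\lambda_2=2$ by Proposition~\ref{prop:gauss}. Each therefore tends to $1/2$, and $\kappa_2=\frac12\sum_{i,j}\sigma_{ij}^{-2}$.
\end{proof}

When all $\sigma_{ij}=1$, the same formula shows that the H-score selects $M_1$. Changing the unit of a single coordinate thus reverses its limiting decision.

\section{Concluding Remarks}
\label{sec:conclusion}
\noindent We determined the Hyv\"arinen regret of Bayesian prediction at the logarithmic scale, and we used it to decide when the H-score selects the smaller of two correct nested models. It does so whenever both models are regular at the truth. For analytic models it does so at almost every true parameter, and this cannot be improved to every parameter. Our analysis assumes independent observations with positive densities on $\R^d$, and compact parameter sets in the singular case. State-space models, singular models with improper priors, and an explicit description of the exceptional set remain open.

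\end{document}
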